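# Constrained Gradient Equilibrium without a Margin: Optimal Rates under Multiscale Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained gradient equilibrium (CGEQ) asks a learner confined to a convex set to make its average gradient vanish. Zhang et al. showed that this can fail even when every window of one fixed length has a feasible stationary point, and they restored it by assuming a margin. We ask whether feasibility at many window lengths can replace the margin, and answer this for smooth convex losses. If every window is feasible, the optimal residual of a deterministic learner has order $1/T$ in dimension one, $1/\log T$ in dimension two, and $1$ from dimension three on. A randomized learner succeeds in every dimension. We determine its dimension-free minimax rate for every set of window lengths, up to universal constants. With all lengths the rate is $\sqrt{\log\log T/\log T}$, and it is attained by randomizing over the step size of projected gradient descent.

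## 1 Introduction

An online learner facing losses $\ell_t$ with gradients $g_t$ achieves gradient equilibrium (GEQ) [1] if its actions $x_t$ satisfy

$$\frac{\|S_T\|}{T}\longrightarrow0,\qquad S_T:=\sum_{t=1}^Tg_t(x_t).\tag{1}$$

We call $\|S_T\|/T$ the *residual*. When the actions must lie in a convex set $C$, the usual guarantee for projected gradient descent holds only after a normal vector of $C$ is added to each gradient. Constrained GEQ (CGEQ) asks for (1) without this correction.

Zhang, Zhang, Pang, Wen, Deng and Han [14] study which promises from the adversary make CGEQ possible. Call a window $I$ of consecutive rounds *feasible* if

$$\sum_{t\in I}g_t(z)=0\quad\text{for some }z\in C.\tag{2}$$

They show that feasibility of all prefixes is insufficient. Feasibility of all windows of one length $H$ is sufficient on the line but insufficient in the plane. Their reduction to no-regret learning therefore assumes a strict directional margin.

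A margin may be absent when the stationary points lie on the boundary of $C$, which is where the constraint matters most. Moreover, the planar counterexample is tailored to one window length. This suggests a different remedy: *can feasibility at many window lengths replace the margin?* For smooth convex losses, our contributions are as follows.

1. **Deterministic learners.** Suppose that every window is feasible. Then CGEQ is achievable if and only if $d\le2$. The optimal residual in the plane is $\Theta(1/\log T)$.

2. **Randomized learners.** Suppose that all windows with length in a set $\mathcal H$ are feasible. The dimension-free minimax residual is $\Theta(M^{-1/2})$, where $M$ counts well-separated lengths in $\mathcal H$. It vanishes exactly when $\mathcal H$ is infinite. The optimal algorithm uses $O(\log T)$ gradients and projections per round.

3. **The role of curvature.** With all lengths and condition number $\kappa\ge6$, the rate is $\Theta\big(\sqrt{\log\min\{\kappa,\log T\}/\log T}\big)$. Thus the iterated logarithm is necessary in general and disappears for well-conditioned losses.

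### 1.1 Related work

**GEQ.** Known sufficient conditions include restorativity [1], inward flow [4], and the margin of [14]. Blackwell's condition [3] characterizes GEQ when losses are chosen freely from a fixed class [7], and [14] extends this characterization to adversaries constrained at one window length. Lee et al. [7] remark that randomization can restore a minimax theorem, but that the resulting algorithms are generally intractable. These works do not consider feasibility at several lengths.

**Selective prediction.** Drucker [5] and Qiao and Valiant [10] showed that bounded sequences are predictable at a random time scale. Our randomized upper bounds borrow from [11] the idea of telescoping blockwise optimal losses across scales. There it gives excess risk $O((\log\log N+\log\log T)/\log T)$ for $N$ models. A lower bound in [11] also devotes one hard instance to each range of scales. Ours must combine all ranges in one smooth convex loss sequence that satisfies (2) exactly.

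**Approachability and calibration.** Fixing a Blackwell direction during each block appears in [8, 14]. Our planar algorithm does so with blocks that end at stopping times. Deterministic calibration is impossible [9], whereas its continuous relaxation is achievable in every finite dimension by a fixed-point argument [6]. Our payoffs are continuous too, yet determinism fails from dimension three on.

### 1.2 Organization

Section 2 defines multiscale feasibility and gives the deterministic lower bounds. Section 3 states the randomized minimax rates. Section 4 presents the algorithms. All proofs are in Appendix A.

## 2 Negative Results for Deterministic CGEQ

Norms are Euclidean unless marked otherwise. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Assumption 2.1.** The set $C\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $1$. Each $\ell_t:\mathbb R^d\to\mathbb R$ is convex and $1$-smooth, and $\|g_t\|\le1$ on $C$.

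**Definition 2.2.** Let $\mathcal H\subseteq\mathbb N=\{1,2,\dots\}$. An adversary is *$\mathcal H$-feasible* if every loss sequence it produces satisfies (2) on every window whose length is in $\mathcal H$.

The learner knows $C$, $T$ and $\mathcal H$, and sees the whole function $\ell_t$ after round $t$. In this section, as in the Stackelberg game of [14], the adversary sees $x_t$ before choosing $\ell_t$. Against a deterministic learner this gives no extra power.

**Theorem 2.3.** *There is a universal $c>0$ such that the following hold, with $C$ a half-ball and with $\frac13$-strongly convex losses.*

1. *For $d=3$, a single $\mathbb N$-feasible adversary forces $\|S_T\|\ge cT$ for all $T$.*
2. *For $d=2$ and each $T\ge2$, an $\mathbb N$-feasible adversary forces $\|S_T\|\ge cT/\log T$.*

Part 1 rules out every choice of $\mathcal H$, because $\mathcal H=\mathbb N$ is the strongest promise.

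In the construction, the adversary pulls the learner toward a corner of a square in the flat face of $C$. It also places a small gradient perpendicular to that face near the learner's action. Feasibility obstructs this only on windows where the learner stays near the average of the corners used. When the learner crowds a corner, the adversary leaves along the edge that the learner has been avoiding. For $d=2$ the square becomes a segment, so there is only one exit.

## 3 Minimax Rates for Randomized CGEQ

We now allow private randomness. The adversary may adapt to past actions but does not see the learner's current random choice. Let $\mathsf R_T(\mathcal H)$ be the minimax value of $\mathbb E\|S_T\|/T$ against $\mathcal H$-feasible adversaries, maximized over $d$ and $C$. We assume that $\mathcal H\cap[T]$ is nonempty.

### 3.1 Rates under smooth convex losses

**Definition 3.1.** The *scale number* $M_T(\mathcal H)$ is the largest $M$ for which $\mathcal H\cap[T]$ contains $H_1<\dots<H_M$ with $H_{j+1}\ge MH_j$ for all $j<M$.

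**Theorem 3.2.** *For every $\mathcal H$ and $T$,*

$$\frac1{3400\sqrt{M_T(\mathcal H)}}\le\mathsf R_T(\mathcal H)\le\frac6{\sqrt{M_T(\mathcal H)}}.$$

*The lower bound uses an oblivious adversary in dimension $O(T\log T)$.*

The scale number tends to infinity exactly when $\mathcal H$ is infinite. In particular, a single length leaves a constant residual, however large that length is.

The number $M_T(\mathbb N)$ is the largest $M$ with $M^{M-1}\le T$. Hence

$$\mathsf R_T(\mathbb N)=\Theta\left(\sqrt{\frac{\log\log T}{\log T}}\right).$$

The powers of two give the same rate, while $\mathcal H=\{2^{2^i}:i\ge0\}$ gives $\Theta((\log\log T)^{-1/2})$.

### 3.2 Rates under strongly convex losses

Let $\mathsf R^\kappa_T$ be the analogue of $\mathsf R_T(\mathbb N)$ for losses that are also $1/\kappa$-strongly convex.

**Theorem 3.3.** *For all sufficiently large $T$, uniformly in $\kappa\ge6$,*

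$$\mathsf R_T^\kappa=\Theta\left(\sqrt{\frac{\log\min\{\kappa,\log T\}}{\log T}}\right).$$

Both lower bounds hide random signs in the gradients. At the end of each block, the losses begin to pull toward a codeword that encodes the signs of that block. The minimizer of a longer window contains this codeword, so it benefits from signs that the learner could not predict. Weak curvature lets the minimizer retain about $\kappa$ codewords. One block length then serves a multiplicative range of about $\kappa$ window lengths.

## 4 Algorithms under Multiscale Feasibility

### 4.1 When determinism is sufficient

Let $\mathsf D_T(d)$ be the minimax residual of deterministic learners against $\mathbb N$-feasible adversaries, maximized over $C\subset\mathbb R^d$.

**Theorem 4.1.** *For $T\ge2$,*

$$\mathsf D_T(1)=\Theta(1/T),\qquad\mathsf D_T(2)=\Theta(1/\log T),\qquad\mathsf D_T(d)=\Theta(1)\quad(d\ge3).$$

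In the plane, regard the current cumulative gradient as pointing upward. The learner sweeps along the lower boundary of $C$ at constant speed in *logarithmic* time. Its actions in the sweep are then close, on average, to its latest action. At some moment it passes below a near-minimizer of the accumulated loss, and convexity shows that the upward gradient there is small. The learner stops and begins a new sweep.

### 4.2 Learning with a random step size

Let $M=M_T(\mathcal H)\ge6$, and take $H_1,\dots,H_M$ from Definition 3.1.

> **Algorithm 1: Projected gradient descent over a range of step sizes**
>
> Choose any $x_1^{(j)}\in C$ for $j\in[M-3]$. For $t=1,\dots,T$:
>
> 1. Draw $j_t$ uniformly and independently from $[M-3]$, and play $x_t=x_t^{(j_t)}$.
> 2. For every $j$, set $x_{t+1}^{(j)}=\Pi_C\big(x_t^{(j)}-g_t(x_t^{(j)})/H_{j+1}\big)$.

**Theorem 4.2.** *On every $\mathcal H$-feasible loss sequence,*

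$$\frac1{M-3}\sum_{j=1}^{M-3}\ \max_{\tau\le T}\frac1T\Big\|\sum_{t\le\tau}g_t(x_t^{(j)})\Big\|\le\frac5{\sqrt M}.\tag{3}$$

*Consequently, Algorithm 1 has expected residual at most $6/\sqrt M$. If $\mathcal H$ is infinite, restarting it on epochs of doubling length achieves (1) almost surely.*

Thus, on each sequence, most of these step sizes need no normal correction. By Theorem 2.3, no deterministic online rule can select among them successfully when $d\ge3$.

**Remark 4.3 (scope).** The lower bounds of Section 3 need high dimension. For $\mathcal H=\mathbb N$, using exponential weights on a net of $C$ inside the block reduction of [14] gives expected residual $O((d\log T/T)^{1/4})$, with $T^{O(d)}$ gradient evaluations per round. We do not determine the optimal randomized rate in fixed dimension, and we do not treat nonsmooth losses.

## A Proofs of main results

Write $\ell_I=\sum_{t\in I}\ell_t$ and $F_I=\ell_I/|I|$. In the upper bounds we add constants to the losses so that $0\le\ell_t\le1$ on $C$. On a feasible window, the minimum of $F_I$ over $C$ is its global minimum. Smoothness therefore gives

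$$\|\nabla F_I(x)\|^2\le2\big(F_I(x)-\min_CF_I\big).\tag{4}$$

The lower bounds construct their losses through Lemma A.5, which is proved last.

### A.1 Proof of Theorem 2.3

Consider a forecasting game with $m\in\{1,2\}$. The learner announces $w_t\in\mathbb R^m$ with $\|w_t\|\le3$, and the adversary answers with a corner $y_t\in\{0,1\}^m$. Let $\bar y_I$ be the average corner on a window $I$, and define its *mismatch* by

$$\operatorname{mis}(I)=\sum_{t\in I}\|w_t-\bar y_I\|.$$

Let $B_t$ be the least total mismatch of a partition of $[t]$ into windows, with $B_0=0$. The theorem follows from the next three lemmas.

**Lemma A.1.** *Every adversary in this game yields an $\mathbb N$-feasible adversary on a half-ball in $\mathbb R^{m+1}$, with $\frac13$-strongly convex losses, that forces $\|S_T\|\ge B_T/108$.*

*Proof.* Put $b_t=B_t-B_{t-1}$, which is known once $y_t$ is chosen. Appending $I$ to an optimal partition of the preceding rounds gives

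$$\sum_{t\in I}b_t\le\operatorname{mis}(I).\tag{5}$$

In particular, $b_t\le3+\sqrt2$. Deleting the last round of a window $I$ with $|I|\ge2$ moves its average corner by at most $\sqrt2/|I|$. Hence $B_{t-1}\le B_t+\sqrt2$, that is, $b_t\ge-\sqrt2$.

Apply Lemma A.5 with $\rho=3$ and $\mu=1$. When the learner plays $(v_t,w_t)\in C_3$, take

$$P_t=\mathrm{Id},\qquad q_t=2y_t,\qquad f_t(w)=\tfrac16\big(b_t-\|w-w_t\|\big).$$

Then $w_I=\bar y_I$, so $\|w_I\|+1\le3$. The average of $f_t(w_I)$ over $I$ is at most $0$ by (5), and at least $-(3+2\sqrt2)/6>-1$. Part (b) shows that every window is feasible.

By part (a), the first coordinate of the cumulative gradient is at least $\sum_tf_t(w_t)=B_T/6$. Since $|f_t(0)|+\|q_t\|\le9$, part (c) applies and divides this bound by $18$. ∎

**Lemma A.2.** *For $m=2$, one adversary guarantees $B_T\ge\eta^2T/4$ for all $T$, where $\eta=1/1200$.*

*Proof.* For a corner $a$ and $\{i,j\}=\{1,2\}$, define the sector

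$$A_{a,i}=\{w:\ \|w-a\|\le\tfrac14,\ \ |w^i-a^i|\le|w^j-a^j|\},$$

where superscripts denote coordinates. Start from $y_0=(0,0)$. At round $t$, let $a=y_{t-1}$. Suppose that, for some $i$, every window ending at $t$ has $w_s\in A_{a,i}$ in at least $1/16$ of its rounds. Then obtain $y_t$ by flipping coordinate $i$ of $a$. Otherwise keep $y_t=a$.

Call round $t$ *near* if $\|w_t-y_t\|\le1/4$, and *far* otherwise.

*At least half of the rounds are far.* A flip requires $w_t\in A_{a,i}$, by the window $\{t\}$, so flips are far rounds. A near round is therefore a visit to some sector that ends a window in which visits to that sector have density below $1/16$.

Fix the sector and use the covering argument of the one-sided maximal inequality. Select the last such round in $[T]$ with its window, then the last such round before that window, and so on. The selected windows are disjoint and cover all such rounds, so there are at most $T/16$ of these rounds. Summing over the eight sectors gives at most $T/2$ near rounds.

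*Windows of small mismatch have few far rounds.* Suppose that $\operatorname{mis}(I)\le\eta^2|I|$, and put $c=\bar y_I$. Call $t\in I$ *late* if $[\min I,t]$ has at least $\eta|I|$ rounds. Fewer than $\eta|I|$ rounds are not late.

Suppose that a late flip leaves corner $a$ along coordinate $i$. Then at least $\eta|I|/16$ rounds of $I$ visit $A_{a,i}$, so some $w\in A_{a,i}$ satisfies $\|w-c\|\le16\eta$. This gives $\|c-a\|<1/2$, which determines $a$. Consecutive flips leave different corners, so $I$ contains at most one late flip.

If there is one, all late rounds have $y_t^j=a^j$, and thus $|c^j-a^j|\le\eta$. Therefore

$$|c^i-a^i|\le16\eta+|w^j-a^j|\le33\eta.$$

If there is none, all late rounds use the same corner $a$. In both cases $\|c-a\|_1\le34\eta$. Since $a$ is a corner, the average of $\|y_t-a\|_1$ over $I$ equals $\|c-a\|_1$. It follows that

$$\frac1{|I|}\sum_{t\in I}\|w_t-y_t\|\le\eta^2+68\eta\le\frac1{16}.$$

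So at most $|I|/4$ rounds of $I$ are far.

In any partition of $[T]$, the windows of small mismatch thus contain at most $T/4$ far rounds. The other windows have total length at least $T/4$, and hence total mismatch at least $\eta^2T/4$. ∎

**Lemma A.3.** *For $m=1$ and $T\ge2$, an adversary guarantees $B_T\ge\eta^2\varepsilon T/4$, where $\eta=1/48$ and $\varepsilon=1/(16\ln T)$.*

*Proof.* An *epoch* is a maximal run of equal corners. For $n\in[T]$, put

$$r(n)=\tfrac18-\varepsilon\ln n\in\big[\tfrac1{16},\tfrac18\big].$$

The $n$th round of an epoch is *near* if $|w_t-y_t|\le r(n)$, and *far* otherwise.

Choose $y_1$ with $|w_1-y_1|\ge1/2$. Afterwards keep the corner, unless doing so would make near rounds outnumber far rounds in the current epoch. In that case flip it; the new epoch then begins with a far round.

Every prefix of an epoch has at least as many far rounds as near rounds, so at least $T/2$ rounds are far. In an epoch ended by a flip, the two counts are equal. Every suffix of such an epoch therefore has at least as many near rounds as far rounds.

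Suppose that $\operatorname{mis}(I)\le\eta^2\varepsilon|I|$, and put $c=\bar y_I$. Call $t\in I$ an *outlier* if $|w_t-c|>\eta\varepsilon$. There are at most $\eta|I|$ outliers. The epochs cut $I$ into pieces, and we count the far rounds in each piece.

*A piece other than the last.* Such a piece $J$ is a suffix of an epoch $E$ ended by a flip. We claim that

$$\#\{\text{far rounds in }J\}\le\#\{\text{outliers in }J\}+2\eta|E|.\tag{6}$$

If all near rounds of $J$ are outliers, this follows from the suffix property. Otherwise let $n$ be the position in $E$ of the last near non-outlier of $J$. After position $n$, there are no more far rounds than near rounds, and those near rounds are all outliers. A far non-outlier at position $n'<n$ satisfies $r(n')<r(n)+2\eta\varepsilon$, so $n'>ne^{-2\eta}$. There are at most $2\eta n$ such positions, which proves (6).

*The last piece.* Let its corner be $b$. Suppose first that $I$ has a near non-outlier with corner $1-b$. Then the fraction of $I$ with corner $b$ is $|c-(1-b)|\le1/8+\eta$.

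Otherwise, the suffix property shows that at most $2\eta|I|$ rounds of $I$ have corner $1-b$. Every non-outlier then satisfies $|w_t-b|\le3\eta=1/16$, so all far rounds of the last piece are outliers. In both cases the last piece has at most $(1/8+\eta)|I|$ far rounds.

In a partition of $[T]$, each epoch is used in (6) at most once. The windows of small mismatch therefore contain at most $(1/8+4\eta)T\le T/4$ far rounds. The other windows have total length at least $T/4$, which gives the claim. ∎

### A.2 Proof of Theorem 3.2

The upper bound is Theorem 4.2 when $M\ge6$, and is trivial otherwise. The lower bound comes from the following lemma.

**Lemma A.4.** *Let $R\ge2$, and let $h_1,\dots,h_K\in[T]$ satisfy $h_{j+1}\ge2h_j$. Suppose that $\mathcal H\cap[T]\subseteq\bigcup_j[h_j,Rh_j)$. Then an oblivious $\mathcal H$-feasible adversary, with $1/(3R)$-strongly convex losses in dimension at most $12KT+1$, forces*

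$$\frac{\mathbb E\|S_T\|}T\ge\frac1{1920\sqrt{K+R}}.$$

*Proof.* **Construction.** At level $j$, split $\mathbb N$ into consecutive blocks of length $k_j=\lceil h_j/3\rceil$, and keep those that meet $[T]$. Blocks at different levels are regarded as distinct. For a block $B$ of length $k$, let $B^+=B+(k-1)$. Thus $B^+$ starts at the last round of $B$.

Give $B$ its own space $E_B=\mathbb R^{6k}$. Fix unit vectors $\omega_B(s)\in E_B$, indexed by $s\in\{\pm1\}^B$, with pairwise inner products at most $1/2$. These exist by the Gilbert–Varshamov greedy argument: by Hoeffding's inequality, each normalized sign vector excludes at most a fraction $e^{-3k/4}<2^{-k}$ of all such vectors. The variable $w$ ranges over the orthogonal sum of the spaces $E_B$, which has dimension at most $12KT$.

Define the nonrandom $1$-Lipschitz functions

$$\psi_t^\pm(w)=\max\{\langle w,\omega_B(s)\rangle:B\ni t,\ s_t=\pm1\},\qquad\phi_t=\tfrac12(\psi_t^+-\psi_t^-).$$

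Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and write $\omega_B=\omega_B((\xi_t)_{t\in B})$. We apply Lemma A.5 with

$$\mu=\frac1R,\qquad\rho=4\sqrt{K+R},\qquad f_t=\frac1{80}-\xi_t\phi_t,\qquad q_t=\sum_{B:\,t\in B^+}\omega_B,$$

and with $P_t$ the projection onto the sum of the spaces $E_B$ for which $t\in B\cup B^+$. The loss $\ell_t$ depends only on $\xi_1,\dots,\xi_t$. For every window $I$,

$$w_I=\sum_Bc_B\omega_B,\qquad c_B=\frac{|I\cap B^+|}{|I\cap(B\cup B^+)|+|I|/R}\in[0,1].$$

**The norm condition.** At level $j$, at most $|I|/k_j+2$ coefficients are nonzero, and each is at most $\min\{1,Rk_j/|I|\}$. Put $r_j=|I|/h_j$. Since $h_j/3\le k_j\le h_j$, level $j$ contributes at most $2+\min\{3r_j,R^2/r_j\}$ to $\|w_I\|^2$.

The numbers $r_j$ decrease by a factor of at least $2$ at each step. Summing separately over $r_j\le R$ and $r_j>R$ gives $\|w_I\|^2\le2K+6R+2R$. Hence $\|w_I\|+\sqrt R\le\rho$.

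**The sign condition.** Let $c_t^*=\max_{B\ni t}c_B$. The maximum defining $\psi_t^{\xi_t}(w_I)$ includes the true codewords, so it equals $c_t^*$. The maximum defining $\psi_t^{-\xi_t}(w_I)$ excludes them, so it lies in $[-1,c_t^*/2]$. Therefore

$$c_t^*/4\le\xi_t\phi_t(w_I)\le1.\tag{7}$$

Suppose that $h_j\le|I|<Rh_j$, and write $k=k_j$, so that $3k-2\le h_j\le3k$. The number $p$ of level-$j$ blocks with $B\cup B^+\subseteq I$ satisfies

$$p\ge\left\lfloor\frac{|I|-2k+2}k\right\rfloor\ge1.$$

Thus $|I|\le(p+3)k\le4pk$, and these blocks cover at least a quarter of $I$. Each has $c_B=k/(2k-1+|I|/R)\ge1/5$.

By (7), the average of $\xi_t\phi_t(w_I)$ over $I$ lies in $[1/80,1]$. So the average of $f_t(w_I)$ lies in $[-1,0]$, and $I$ is feasible for every realization of the signs.

**The residual.** The learner's action $(v_t,w_t)$ is independent of $\xi_t$, so $\mathbb Ef_t(w_t)=1/80$. By Lemma A.5(a), the first coordinate of the cumulative gradient has expectation at least $T/80$. Finally, $|f_t(0)|+\|q_t\|\le1/80+\sqrt K\le3\rho$, so Lemma A.5(c) applies and divides this bound by $6\rho$. ∎

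To finish the theorem, put $M=M_T(\mathcal H)$ and $R=M+1$. Let $h_1=\min\mathcal H$, and let $h_{j+1}$ be the least element of $\mathcal H\cap[T]$ that is at least $Rh_j$, as long as one exists. The intervals $[h_j,Rh_j)$ cover $\mathcal H\cap[T]$. Maximality of $M$ forces $K\le M$. Thus $K+R\le3M$, and $1920\sqrt3<3400$. ∎

### A.3 Proof of Theorem 3.3

**Lower bound.** Apply Lemma A.4 with

$$R=\big\lfloor\min\{\kappa/3,\sqrt{\log T}\}\big\rfloor,\qquad h_j=R^{j-1},\qquad K=\lfloor\log_RT\rfloor+1.$$

Then $K+R=O(\log T/\log R)$ and $\log R=\Theta(\log\min\{\kappa,\log T\})$.

**Upper bound.** Theorem 3.2 covers $\kappa>\log T$. Otherwise put $b=\lceil8\kappa\rceil$ and $J=\lfloor\frac12\log_bT\rfloor$. After discarding at most $\sqrt T$ final rounds, we may assume that $b^J$ divides the horizon. For $0\le j\le J$, level $j$ consists of the aligned blocks of length $b^j$.

We assign to each block $I$ a point $x_I\in C$ that depends only on the losses before $I$. At level $J$, use any fixed point of $C$. If a block $Q$ has children $I_1,\dots,I_b$, set

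$$x_{I_1}=x_Q,\qquad x_{I_{i+1}}=\Pi_C\big(x_{I_i}-\tfrac12\nabla F_{I_i}(x_{I_i})\big),$$

where the final update is used only in the analysis.

Write $\Delta_I=F_I-\min_CF_I$, and let $z\in C$ minimize $F_Q$. Nonexpansiveness of the projection, convexity and (4) give

$$\|x_{I_{i+1}}-z\|^2\le\|x_{I_i}-z\|^2-\tfrac12\Delta_{I_i}(x_{I_i})+\Delta_{I_i}(z).$$

Strong convexity gives $\|x_Q-z\|^2\le2\kappa\Delta_Q(x_Q)$.

Let $e_j$ and $m_j$ be the averages of $\Delta_I(x_I)$ and $\min_CF_I$ over level $j$. Both lie in $[0,1]$. Sum the displayed inequality over $i$, divide by $b$, and average over the blocks $Q$ of level $j$. This yields

$$\tfrac12e_{j-1}\le m_j-m_{j-1}+\tfrac14e_j.$$

Summing over $j\in[J]$ gives $\sum_{j<J}e_j\le5$.

Let copy $j$ play $x_I$ throughout each level-$j$ block $I$. By (4), its residual is at most $\sqrt{2e_j}$. These bounds average to at most $\sqrt{10/J}$ over $0\le j<J$. Following an independent uniform copy in each round adds $O(T^{-1/2})$ in expectation, as in Appendix A.5. ∎

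### A.4 Proof of Theorem 4.1

For $d\ge2$, the lower bounds follow from Theorem 2.3, padded with unused coordinates when $d>3$. The upper bound for $d\ge3$ is trivial.

For $d=1$, we use the endpoint strategy of [14]. Feasibility of single rounds makes $g_t$ nonpositive at the left endpoint of $C$ and nonnegative at the right endpoint. Opposing the sign of $S_{t-1}$ keeps $|S_t|\le1$. For the lower bound, take $C=[0,1]$ and zero losses before the last round. Then use $\frac12(x-y)^2$, with $y$ the endpoint farther from $x_T$.

It remains to prove the planar upper bound. We may assume that $N=\lfloor T^{1/4}\rfloor\ge3$.

**One phase.** Let $u$ be the direction of the cumulative gradient at the start of the phase, chosen arbitrarily if that gradient is zero. Let $u^\perp$ be a perpendicular unit vector.

Consider the points $x\in C$ that minimize $\langle u,\cdot\rangle$ on $C\cap(x+\mathbb Ru)$. They form the graph of a continuous convex function, of length at most $3$. Parametrize this graph by a $3$-Lipschitz map $\gamma:[0,1]\to C$, going from the least to the greatest value of $\langle u^\perp,\cdot\rangle$ on $C$.

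Number the rounds of the phase from $1$, and write $F_t=F_{[t]}$. Play

$$x_t=\gamma(s_t),\qquad s_t=\max\{0,\log_N(t/N)\}.$$

Stop at the first $t\ge N$ with $\langle u,\nabla F_t(x_t)\rangle\le4/\sqrt N$.

**The phase stops within $N^2$ rounds.** Suppose that it reaches round $N^2$. Let $z_t\in C$ be a global minimizer of $F_t$, and put $a_t=\langle u^\perp,z_t-x_t\rangle$. Since $a_N\ge0\ge a_{N^2}$, some $t\in[N,N^2)$ has $a_t\ge0\ge a_{t+1}$. By continuity, for some $\lambda\in[0,1]$ the points

$$z=(1-\lambda)z_t+\lambda z_{t+1},\qquad x=\gamma\big((1-\lambda)s_t+\lambda s_{t+1}\big)$$

have the same $u^\perp$-coordinate. Then $z-x$ is a nonnegative multiple of $u$, so convexity gives $\langle u,\nabla F_t(x)\rangle\le\|\nabla F_t(z)\|$.

Optimality of $z_{t+1}$ and the bound $0\le\ell_{t+1}\le1$ give $F_t(z_{t+1})-F_t(z_t)\le1/t$. By convexity and (4), $\|\nabla F_t(z)\|\le\sqrt{2/N}$. Also $\|x-x_t\|\le3/N$. Hence

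$$\langle u,\nabla F_t(x_t)\rangle\le\sqrt{2/N}+3/N\le4/\sqrt N,$$

and the phase would already have stopped.

**Combining phases.** If a phase stops at round $\tau$, then

$$\sum_{t\le\tau}\|x_t-x_\tau\|\le\frac3{\ln N}\sum_{t\le\tau}\ln\frac\tau t\le\frac{3\tau}{\ln N}.$$

By smoothness, its gradient sum $G$ satisfies $\langle u,G\rangle\le\varepsilon\tau$, where $\varepsilon=3/\ln N+4/\sqrt N$. If $S$ is the cumulative gradient before the phase, this gives

$$\|S+G\|^2\le(\|S\|+\varepsilon\tau)^2+\tau^2.$$

By induction and the triangle inequality in $\mathbb R^2$, the norm after phases of lengths $\tau_1,\dots,\tau_k$ is at most $\varepsilon\sum_i\tau_i+(\sum_i\tau_i^2)^{1/2}$. Adding the unfinished phase,

$$\|S_T\|\le\varepsilon T+N\sqrt T+N^2=O(T/\log T).\qquad∎$$

### A.5 Proof of Theorem 4.2

Let $\mathcal P_h$ be the set of complete aligned blocks of length $h$ in $[T]$, and define

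$$m(h)=\frac1T\sum_{I\in\mathcal P_h}\min_C\ell_I\in[0,1].$$

Fix $j\le M-3$, and write $z_t=x_t^{(j)}$, $k=H_j$, $\eta=1/H_{j+1}$ and $n=H_{j+2}$. Each of $\eta$, $\eta k$, $1/(\eta n)$, $k/T$ and $n/T$ is at most $1/M$.

On any $n$ consecutive rounds, projected gradient descent has regret at most $1/(2\eta)+\eta n/2$ against every point of $C$ [13]. Apply this to each block of $\mathcal P_n$, and bound each remaining loss by $1$. This gives

$$\frac1T\sum_{t\le T}\ell_t(z_t)\le m(n)+\frac2M.$$

For $I\in\mathcal P_k$, let $z_I$ be the first iterate in $I$. Then $\|z_t-z_I\|\le\eta k\le1/M$ for $t\in I$. The losses are nonnegative and $1$-Lipschitz on $C$, so

$$\frac1T\sum_{I\in\mathcal P_k}\big(\ell_I(z_I)-\min_C\ell_I\big)\le e_j:=m(H_{j+2})-m(H_j)+\frac3M.$$

By (4) and Cauchy–Schwarz, $\sum_{I\in\mathcal P_k}\|\nabla\ell_I(z_I)\|\le T\sqrt{2e_j}$. Replacing $z_I$ by $z_t$ changes each gradient by at most $1/M$, and an incomplete block contributes at most $k$. Therefore

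$$\max_{\tau\le T}\frac1T\Big\|\sum_{t\le\tau}g_t(z_t)\Big\|\le\sqrt{2e_j}+\frac2M.$$

The differences $m(H_{j+2})-m(H_j)$ telescope to at most $2$. The average of the $e_j$ is thus at most $2/(M-3)+3/M\le7/M$. By Jensen's inequality, the left side of (3) is at most $\sqrt{14/M}+2/M\le5/\sqrt M$.

For the randomized learner, the vectors

$$g_t(x_t)-\frac1{M-3}\sum_jg_t(x_t^{(j)})$$

are bounded martingale differences with conditional second moment at most $1$. Their sum has expected norm at most $\sqrt T$. Since $M\le T$, the expected residual is at most $6/\sqrt M$.

Finally, let $\mathcal H$ be infinite. Restart on epochs of length $2^i$, playing arbitrarily while the scale number is below $6$. By (3), all partial sums of the conditional mean gradients within epoch $i$ are $o(2^i)$. The strong law for bounded martingale differences then gives (1) almost surely. ∎

### A.6 A key lemma

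The lemma realizes any Lipschitz function as a normal derivative of a smooth convex loss. Its first step is the conjugation argument of smooth convex interpolation [12]; see also [2].

**Lemma A.5.** *Let $0<\mu\le1$ and $\rho>0$, and put*

$$C_\rho=\{(v,w)\in\mathbb R\times\mathbb R^n:\ v\ge0,\ \|(v,w)\|\le\rho\}.$$

*For each $t$, let $P_t$ be an orthogonal projection, let $f_t=f_t\circ P_t$ be $1$-Lipschitz, and let $q_t\in\mathbb R^n$. There are $3$-smooth, $\mu$-strongly convex losses $\ell_t$, each depending only on $(P_t,f_t,q_t)$, with the following properties.*

*(a) $\partial_v\ell_t(v,w)\ge f_t(w)$ whenever $v\ge0$.*

*(b) For a window $I$, let $w_I$ solve $\sum_{t\in I}(P_tw+\mu w-q_t)=0$. Suppose that*

$$-1\le\frac1{|I|}\sum_{t\in I}f_t(w_I)\le0\qquad\text{and}\qquad\|w_I\|+\mu^{-1/2}\le\rho.$$

*Then $\nabla\ell_I$ vanishes at a point of $C_\rho$.*

*(c) If $|f_t(0)|+\|q_t\|\le3\rho$ for all $t$, the losses $x\mapsto\ell_t(2\rho x)/(12\rho^2)$ and the set $C_\rho/(2\rho)$ satisfy Assumption 2.1. These losses are $\mu/3$-strongly convex. The rescaling preserves feasibility and divides gradients by $6\rho$.*

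*Proof.* Let $f$ be $1$-Lipschitz, and put $G(w)=(f(w),w)$. Define the extended-valued function

$$\Gamma(p)=\sup_w\Big\{\langle p,(0,w)\rangle-\tfrac12\|w\|^2+\tfrac14\|p-G(w)\|^2\Big\}.$$

It is lower semicontinuous and $\frac12$-strongly convex. At $p=G(w')$, the term indexed by $w$ equals

$$\tfrac12\|w'\|^2-\tfrac12\|w-w'\|^2+\tfrac14\|G(w)-G(w')\|^2\le\tfrac12\|w'\|^2,$$

with equality at $w=w'$. So $\Gamma$ is proper. The term indexed by $w'$ has gradient $(0,w')$ at this point, so $(0,w')\in\partial\Gamma(G(w'))$.

The conjugate $\Psi_f=\Gamma^*$ is therefore convex and $2$-smooth, with $\nabla\Psi_f(0,w)=(f(w),w)$ for every $w$. Set

$$\ell_t(v,w)=\Psi_{f_t}(v,P_tw)-\langle q_t,w\rangle+\tfrac12v^2+\tfrac\mu2\|w\|^2.$$

This loss is $3$-smooth and $\mu$-strongly convex, and

$$\nabla\ell_t(0,w)=\big(f_t(w),\ P_tw+\mu w-q_t\big).$$

Convexity in $v$ gives (a).

For (b), the hypotheses give $\nabla F_I(0,w_I)=(-a,0)$ with $a\in[0,1]$. Let $(v,w)$ be the global minimizer of $F_I$. The function $F_I-\frac12v^2-\frac\mu2\|w\|^2$ is convex, so

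$$av=\big\langle\nabla F_I(v,w)-\nabla F_I(0,w_I),\,(v,w-w_I)\big\rangle\ge v^2+\mu\|w-w_I\|^2.$$

Hence $0\le v\le a\le1$ and $\mu\|(v,w-w_I)\|^2\le1$. The minimizer therefore lies in $C_\rho$.

For (c), smoothness gives $\|\nabla\ell_t\|\le\|\nabla\ell_t(0)\|+3\rho\le6\rho$ on $C_\rho$. The rescaled gradient is $\nabla\ell_t(2\rho x)/(6\rho)$, and the rescaled set has diameter at most $1$. All the claims follow. ∎
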